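\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\title{\LARGE \bf
Technical Report on: A Short Proof of Sagittal Plane Anchoring at Small Pitch Momentum, and a Counterexample at Large Momentum
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greco and Koditschek claim that their quadruped orientation controller makes the sagittal plane invariant and almost globally attracting. The attraction claim is false as stated. This report gives a short proof of a corrected theorem. One Lyapunov inequality shows that every trajectory whose pitch momentum is eventually small converges exponentially to the sagittal motions or to their antipodes, whatever the template. For a smooth template, almost every trajectory along which the template comes to rest converges to the sagittal plane. For the linear pitch template, with pitch obtained by integrating the pitch rate, this gives almost global attraction at all positive gains.
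\end{abstract}

\section{Anchoring Controller}\label{sec:anch}

The controller of \cite{GK23,GKreport} removes the roll and yaw of a quadruped's torso and leaves its pitch to a planar controller, the \emph{template}. Lateral translation is modeled there as a separate damped linear oscillator, so only the orientation needs analysis.

Let $R\in SO(3)$ map stance coordinates to body coordinates, and let $\omega$ be the angular velocity in the stance frame. The inertia is $M=R^TI_BR$, with $I_B=\mathrm{diag}(I_1,I_2,I_3)$ positive definite. Put $y=[0,1,0]^T$ and $J(a)b=a\times b$. When the template exerts a pitch torque $uy$, the closed loop is
\begin{equation}\label{eqn:sys}
\begin{gathered}
\dot R=RJ(\omega)^T,\qquad M\dot\omega+\omega\times M\omega=\tau+uy,\\
\tau=-y\times R^Ty-K_D\omega,
\end{gathered}
\end{equation}
where $K_D=\mathrm{diag}(\kappa_1,0,\kappa_2)$ and $\kappa_1,\kappa_2>0$. The potential of this controller is $\Phi=1-y^TRy$. (In \cite{GKreport} it is printed as $y^TRy$, but the gradient and extrema used there are those of $1-y^TRy$.) The sagittal motions and their antipodes are
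\begin{align*}
T\mathcal P&=\{(R,\omega): R^Ty=y,\ \omega\in\mathrm{span}(y)\},\\
T\mathcal Q&=\{(R,\omega): R^Ty=-y,\ \omega\in\mathrm{span}(y)\}.
\end{align*}

The main result of \cite{GKreport} has four parts. First, $T\mathcal P$ is invariant. Second, for $u=0$ every trajectory approaches $T\mathcal P\cup T\mathcal Q$. Third, a linearly stable template equilibrium is an attractor in $T\mathcal P$ and a saddle in $T\mathcal Q$. Fourth, $T\mathcal P$ is almost globally attracting when the template's steady states in the plane are equilibria.

The second and fourth parts are false (Section~\ref{sec:large}), so the result cannot be proved at its printed strength. The theorem below keeps the first and third in full, and repairs the other two with hypotheses involving the \emph{pitch momentum}
\[
\ell=y\cdot M\omega .
\]

In general, $u$ may be any piecewise continuous signal. A template is \emph{smooth} if $u=u(R,\omega,\xi)$ and $\dot\xi=f(R,\omega,\xi)$ with $u,f$ of class $C^1$. Here $\xi\in\mathbb R^m$, $m\ge0$, holds any further template states, which are unconstrained in $T\mathcal P$ and $T\mathcal Q$. Define the accumulated pitch $p$ by $\dot p=y\cdot\omega$. The template \emph{comes to rest} along a trajectory if $\ell\to0$ and both $p$ and $\xi$ converge.

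\medskip
\noindent\textbf{Theorem.} \emph{There is an $\ell_0>0$, depending only on $I_B$ and $K_D$, such that the following hold.}
\begin{itemize}
\item[(a)] \emph{For every template, $T\mathcal P$ and $T\mathcal Q$ are invariant, and $\tau=0$ on them.}
\item[(b)] \emph{For every template, a trajectory with $|\ell|\le\ell_0$ for all large $t$ converges exponentially to $T\mathcal P$ or to $T\mathcal Q$. If $|\ell|\le\ell_0$ for all $t\ge0$ and it starts near enough to $T\mathcal P$, then it stays near $T\mathcal P$ and converges to it.}
\item[(c)] \emph{For a smooth template, an equilibrium in $T\mathcal P$ whose linearization within $T\mathcal P$ is asymptotically stable is asymptotically stable in the full space. Every equilibrium in $T\mathcal Q$ is a saddle.}
\item[(d)] \emph{For a smooth template, outside a set of initial states of measure zero, every trajectory along which the template comes to rest converges to an equilibrium in $T\mathcal P$.}
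\item[(e)] \emph{For the template $u=-\gamma p-\beta\dot p$ with any $\beta,\gamma>0$, almost every initial state $(R,\omega,p)$ converges to an equilibrium in $T\mathcal P$.}
\end{itemize}
\medskip

On $T\mathcal P$, the template in (e) is the linear model \cite[(19)]{GKreport}.

The argument of \cite{GK23,GKreport} appears to be the only earlier one. It derives the gradient and Hessian of $\Phi$ from trace formulas on $SO(n)$, studies the largest invariant set on which total energy is constant, and quotes a lemma of \cite{KOD89} on linear mechanical systems. The proof of the theorem needs none of these steps. It takes the \emph{out-of-plane angular momentum} as the velocity variable, because the template torque does not appear in its equation. Two of its ingredients are known. Discarding the rotation about an unactuated axis is standard in reduced attitude control \cite{BMS}. Adding a small cross term to an energy to make it strictly decreasing is the device of \cite{KOD88}.

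Section~\ref{sec:mom} changes variables and proves (a). Section~\ref{sec:lyap} proves (b), Section~\ref{sec:local} proves (c), and Section~\ref{sec:global} deduces (d) and (e).

\subsection{The Momentum Equations}\label{sec:mom}

Write $a_\perp$ for the component of $a$ orthogonal to $y$, and set
\[
v=R^Ty,\quad e=y\times v,\quad h=(M\omega)_\perp,\quad \rho^2=|e|^2+|h|^2 .
\]
Since $\dot M\omega=\omega\times M\omega$ and $\tau\perp y$, (\ref{eqn:sys}) gives
\begin{equation}\label{eqn:mom}
\dot v=\omega\times v,\qquad \dot h=-e-K_D\omega,\qquad \dot\ell=u .
\end{equation}
From $\Phi=1-y\cdot v$ it follows that
\begin{equation}\label{eqn:phi}
\dot\Phi=e\cdot\omega,\qquad |e|^2=\Phi(2-\Phi).
\end{equation}
Because $I_B$ is diagonal, $Mv=I_2v$. Hence $\rho=0$ exactly on $T\mathcal P\cup T\mathcal Q$.

Throughout Section~\ref{sec:anch}, the constants in $O(\cdot)$ depend only on $I_B$ and $K_D$. Split $\omega=w+d$, where $w=M^{-1}h$ and $d=\ell M^{-1}y$. The vector $y$ lies at distance $|e|$ from the line through $v$, on which $M^{-1}$ acts as $1/I_2$. Therefore
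\begin{equation}\label{eqn:d}
w=O(|h|),\qquad d=(\ell/I_2)\,y+O(|\ell||e|),
\end{equation}
and so
\begin{equation}\label{eqn:small}
|\omega_\perp|+|\dot e|=O(|h|+|\ell||e|).
\end{equation}
Thus $|\dot e|+|\dot h|=O\big((1+|\ell|)\rho\big)$, and by Gronwall's inequality $\rho$ stays zero if it starts at zero. In that case $\tau=0$, and $v=\pm y$ is constant by continuity. This proves (a).

\subsection{A Strict Lyapunov Function}\label{sec:lyap}

Any moving vector $a$ satisfies $\frac{d}{dt}(Ra)=R(\dot a-\omega\times a)$, so
\begin{equation}\label{eqn:quad}
\tfrac{d}{dt}\big(\tfrac12 a\cdot M^{-1}a\big)=M^{-1}a\cdot(\dot a-\omega\times a).
\end{equation}
Define the out-of-plane energy $E=\Phi+\frac12h\cdot M^{-1}h$. By (\ref{eqn:mom}), (\ref{eqn:phi}) and (\ref{eqn:quad}),
\begin{align*}
\dot E&=e\cdot\omega-w\cdot(e+K_D\omega+\omega\times h)\\
&=-w\cdot K_Dw+e\cdot d-w\cdot K_Dd-w\cdot(d\times h).
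\end{align*}
The last three terms are $O(|\ell|\rho^2)$ by (\ref{eqn:d}), since $e\cdot y=0$ and $K_Dy=0$. For the first term, $h\cdot w_\perp=h\cdot M^{-1}h$ gives $|w_\perp|\ge|h|/\max_jI_j$. Next, (\ref{eqn:mom}) and (\ref{eqn:small}) give
\begin{align*}
\tfrac{d}{dt}(e\cdot h)&=-|e|^2-e\cdot K_D\omega_\perp+\dot e\cdot h\\
&=-|e|^2+O(|e||h|+|h|^2+|\ell|\rho^2).
\end{align*}
Hence there are $c,C>0$, depending only on $I_B$ and $K_D$, with
\begin{align*}
\dot E&\le-c|h|^2+C|\ell|\rho^2,\\
\tfrac{d}{dt}(e\cdot h)&\le-\tfrac12|e|^2+C|h|^2+C|\ell|\rho^2 .
\end{align*}

Let $V=E+\epsilon\,e\cdot h$. Fix $\epsilon\in(0,1]$ so small that $\epsilon(C+\frac12)\le c$ and that $V$ lies between two positive multiples of $\Phi+|h|^2$. The latter is possible because $|e|^2\le2\Phi$. With $\ell_0=\epsilon/(8C)$, the two inequalities combine to give
\begin{equation}\label{eqn:main}
\dot V\le-\tfrac{\epsilon}{4}\rho^2\qquad\text{whenever }|\ell|\le\ell_0 .
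\end{equation}

Suppose that $|\ell|\le\ell_0$ from some time on. Then $V$ decreases to a limit $V_\infty$. So $h$ is bounded, and $\rho^2$ has a Lipschitz constant $\Lambda$ as a function of time. Comparing the area under its graph with a triangle yields
\begin{equation}\label{eqn:tail}
\rho(t)^4\le2\Lambda\int_t^\infty\rho^2\le\frac{8\Lambda}{\epsilon}\big(V(t)-V_\infty\big).
\end{equation}
Thus $\rho\to0$, and $\Phi\to V_\infty\in\{0,2\}$ by (\ref{eqn:phi}). The value $0$ means convergence to $T\mathcal P$, and the value $2$ convergence to $T\mathcal Q$.

For large $t$, (\ref{eqn:phi}) also gives $|\Phi-V_\infty|\le|e|^2$, so $V-V_\infty=O(\rho^2)$. Then $V-V_\infty$ decays exponentially by (\ref{eqn:main}), and so does $\rho$ by (\ref{eqn:tail}). Finally, if $|\ell|\le\ell_0$ throughout and the trajectory starts near $T\mathcal P$, then $V$ starts small and stays small, which forces $V_\infty=0$. This proves (b).

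\subsection{Sinks and Saddles}\label{sec:local}

At an equilibrium $\omega=0$, so $e=0$ by (\ref{eqn:mom}), and $v=\sigma y$ with $\sigma=\pm1$. There $M$ and $K_D$ restrict to symmetric positive definite maps $N$ and $D$ of the plane $y^\perp$. The pair $(e,h)$ gives local coordinates transverse to $T\mathcal P\cup T\mathcal Q$. To first order $\dot e=\sigma\omega_\perp$ and $h=N\omega_\perp$, so (\ref{eqn:mom}) gives the linear equation
\[
N\ddot e+D\dot e+\sigma e=0 .
\]
No template variable appears, so the full Jacobian is block triangular. Its eigenvalues are those of the linearization within $T\mathcal P$ or $T\mathcal Q$, together with the numbers $s$ at which
\[
A(s)=s^2N+sD+\sigma\,\mathrm{Id}
\]
is singular.

If $\sigma=1$ and $A(s)z=0$ with $z\ne0$, then $z^*A(s)z=0$ is a quadratic equation in $s$ with positive coefficients, so $\mathrm{Re}\,s<0$. If $\sigma=-1$, then $A(s)$ is negative definite at $s=0$ and positive definite for real $s$ of large modulus. It is therefore singular at some $s>0$ and at some $s<0$. This proves (c).

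\subsection{Almost Global Attraction}\label{sec:global}

Suppose the template comes to rest. By (b), (\ref{eqn:d}) and (\ref{eqn:small}), $\omega\to0$ and $\omega_\perp$ decays exponentially. The identity
\[
\tfrac{d}{dt}\big(R\exp(pJ(y))\big)=-RJ(\omega_\perp)\exp(pJ(y))
\]
shows that $R\exp(pJ(y))$ converges. Since $p$ converges, so does $R$. The whole state thus has a limit, which must be an equilibrium.

The following is a standard consequence of the center-stable manifold theorem \cite[Theorem 2]{Lee}. Let $g$ be a $C^1$ local diffeomorphism of a manifold into itself. Then the points whose iterates converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than one form a set of measure zero. The fixed points need not be isolated.

Multiply the closed-loop vector field by a smooth positive function to make it complete. This preserves its orbits and the signs of its real eigenvalues at equilibria. Let $g$ be the time-one map. By (c), the initial states that converge to equilibria in $T\mathcal Q$ have measure zero, which proves (d).

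For (e), take $\xi=p$. By (\ref{eqn:phi}), and (\ref{eqn:quad}) with $a=M\omega$, the total energy $\eta=\Phi+\frac12\omega\cdot M\omega$ satisfies
\begin{equation}\label{eqn:eta}
\dot\eta=-\omega\cdot K_D\omega+u\dot p .
\end{equation}
So $\eta+\frac12\gamma p^2$ has derivative $-\omega\cdot K_D\omega-\beta(y\cdot\omega)^2$, which is negative definite in $\omega$. The state and its derivative are therefore bounded. Barbalat's lemma \cite{Khalil} says that if a function has a finite limit and a uniformly continuous derivative, then that derivative tends to zero. Applied to $\eta+\frac12\gamma p^2$, it gives $\omega\to0$ and hence $\ell\to0$. Applied to $\ell$, it gives $u\to0$ and hence $p\to0$. The template comes to rest along every trajectory, so (e) follows from (d). \hfill$\blacksquare$

\section{Further Details at Large Momentum}\label{sec:large}

This section is not needed for the theorem. It shows why the original claims need correction, and what replaces them when $u=0$ and the momentum is unrestricted.

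Let $u=0$, so that $\ell$ is constant. By (\ref{eqn:eta}) every trajectory is bounded, and by LaSalle's principle \cite{Khalil} its limit set consists of motions with $\dot\eta\equiv0$, that is, with $\omega=\alpha y$. Along such a motion $b=Ry$ is constant, and hence so is $\alpha=\ell/(b\cdot I_Bb)$. Multiplied by $R$, the torque balance in (\ref{eqn:sys}) becomes $b\times(y+\alpha^2I_Bb)=0$, or equivalently
\begin{equation}\label{eqn:steady}
b_j\big(1-\alpha^2(I_j-I_2)b_2\big)=0,\qquad j=1,3 .
\end{equation}
Conversely, every solution of (\ref{eqn:steady}) with $|b|=1$ gives a steady rotation that solves (\ref{eqn:sys}). The solutions $b=\pm y$ give $T\mathcal P$ and $T\mathcal Q$, and other solutions exist whenever some $I_j\ne I_2$. Thus, \emph{for $u=0$, all trajectories approach $T\mathcal P\cup T\mathcal Q$ if and only if $I_1=I_2=I_3$.} For example, let
\[
I_B=\mathrm{diag}(2,3,4),\quad \omega=\sqrt2\,y,\quad b=\tfrac12[0,1,\sqrt3]^T .
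\]
Then $y+\alpha^2I_Bb=8b$, and the torso turns forever at a tilt of $60^\circ$.

These motions are Staude's permanent rotations of a heavy top \cite{Staude}, with $\Phi$ in the role of gravity. Their stability under damping is studied in \cite{SW}. They are lost in \cite[(17)]{GKreport}, where the derivative of $R^Ty$ is taken to be zero. Its value is $\alpha y\times R^Ty$.

Even local attraction can fail. The function $G=\eta-\ell^2/(2I_2)$ is nonincreasing when $u=0$, and it equals $0$ on $T\mathcal P$ and $2$ on $T\mathcal Q$. At states with $\omega\in\mathrm{span}(y)$,
\begin{equation}\label{eqn:G}
G=1-b_2+\frac{\ell^2}{2}\Big(\frac1{b\cdot I_Bb}-\frac1{I_2}\Big),
\end{equation}
which is the classical amended potential \cite{Smale} up to a constant. There are two cases.
\begin{itemize}
\item Suppose $I_2\ge\max(I_1,I_3)$. By (\ref{eqn:steady}), every steady rotation outside $T\mathcal P$ has $b_2<0$, so it has $G>1$ by (\ref{eqn:G}). Hence $T\mathcal P$ attracts its neighborhood $\{G<1\}$.
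\item Suppose $I_j>I_2$ for some $j$. Put $b_2=\cos\theta$ and $b_j=\sin\theta$. For fixed $\ell$ and $\theta\to0$, (\ref{eqn:G}) reads
\[
G=\tfrac12\theta^2\big(1-\ell^2(I_j-I_2)/I_2^2\big)+O(\theta^4).
\]
Taking $\ell^2>I_2^2/(I_j-I_2)$ shows that the open set $\{G<0\}$ meets every neighborhood of $T\mathcal P$. No trajectory starting in this set has a limit point in $T\mathcal P\cup T\mathcal Q$.
\end{itemize}
Thus, \emph{for $u=0$, the whole of $T\mathcal P$ attracts a neighborhood of itself if and only if $I_2\ge\max(I_1,I_3)$.} The second case includes every uniform box that is wider than it is tall. It also refutes the conjecture of \cite{GKreport} that convergence is almost global for every template.

In that case, no hypothesis on the template's planar dynamics alone can ensure almost global attraction. The open set $\{G<-2\}$ is nonempty, as $\theta=\pi/2$ and large $\ell$ show. Given any smooth template, multiply $u$ by a smooth function of $G$ that equals $1$ for $G\ge-1$ and $0$ for $G\le-2$. The dynamics near $T\mathcal P\cup T\mathcal Q$ are unchanged, but $\{G<-2\}$ is now forward invariant. Part (d) therefore needs some hypothesis on the template away from the plane.

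\section{Assumptions}

\begin{enumerate}
\item The mechanical model is that of \cite{GKreport}: one rigid body with diagonal $I_B$, in a stance that lasts indefinitely, with every commanded torque delivered. The template acts on the orientation only through a torque about $y$.
\item Parts (a) and (b) allow any piecewise continuous pitch torque, including periodic and switched ones. The constant $\ell_0$ has not been optimized.
\item Parts (c) and (d) require a $C^1$ autonomous template. In (d) it must come to rest along the spatial trajectory. No measure zero statement is made for templates that keep oscillating.
\item In (e), $p$ is the integral of the pitch rate and is part of the state. It can drift from the geometric pitch angle during out-of-plane motion, so (e) does not specify which equilibrium in $T\mathcal P$ is reached.
\item The counterexamples involve sustained rotation about the pitch axis. They concern the mathematical model and do not contradict the experiments of \cite{GK23}.
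\end{enumerate}

\end{document}
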